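\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The uncertainty relation for generalized skew information by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized uncertainty relation of K.~Yanagi, S.~Furuichi and K.~Kuriyama for selfadjoint matrices is proven, for all density matrices and the full range of parameters, by completing a square in one real variable. The same step gives their two comparison inequalities, including the one which extends a conjecture of S.~Luo and Z.~Zhang. Finally we improve the constant in the relation for $1<p<\infty$ and $\varepsilon>0$, and show by an example that the improved constant is best possible when $p=2$.
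\end{abstract}

\section{Introduction}

The skew information of E.~P.~Wigner and M.~M.~Yanase \cite{WY}, and its extension by F.~J.~Dyson, measure how far an observable is from commuting with a quantum state. S.~Luo and Q.~Zhang \cite{LZ} proposed to use it in place of the variance in Schr\"odinger's uncertainty relation. K.~Yanagi, S.~Furuichi and K.~Kuriyama showed that this fails, and obtained a valid relation by adding $\varepsilon$ times the variance to the skew information \cite[Theorem III.4]{YFK}. They extend a trace inequality of J.-C.~Bourin and J.~I.~Fujii \cite{Bou,Fuj} to non-selfadjoint matrices by a block matrix argument, deduce that a sesquilinear form on all matrices is positive, and separate the real and imaginary parts in its Schwarz inequality. Their second derivation, from Schr\"odinger's relation and a comparison inequality, also relies on this form.

Comparison inequalities of this kind were later treated by A.~Andai \cite{And}, by P.~Gibilisco, F.~Hiai and D.~Petz \cite{GHP}, and by K.~Audenaert, L.~Cai and F.~Hansen \cite{ACH}. They pass from a bound for one observable to an ordering of Gram matrices, and then use Minkowski's determinant inequality or the monotonicity of the determinant. Combined with Schr\"odinger's relation, that method also yields the theorem.

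Here we give a proof which needs no block matrices, no extension of the skew correlation to non-selfadjoint matrices, no determinant inequality, and not Schr\"odinger's relation. Replacing an observable $B$ by $B-tA$ leaves $[A,B]$ unchanged, and a suitable real $t$ removes the correlation term. What remains follows at once from Heisenberg's relation.

The ingredients are known. The reduction to a bound for one observable is the idea of \cite{And,GHP,ACH}. For the ordinary variance, the relations of Heisenberg--Robertson and Schr\"odinger are known to imply each other \cite{Eng}, and G.~Kimura, A.~Mayumi and H.~Yamashita \cite[Section III]{KMY} pass from the first type to the second by a linear change of observables. Our point is to make the observables orthogonal for the generalized skew correlation, instead of the covariance. The two lemmas and the form of Heisenberg's relation that we use are all proven below.

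\section{Preliminaries}

Throughout, $\rho$ is a density matrix (positive semidefinite with trace one, possibly singular), $p\in[1,+\infty]$ and $\frac1p+\frac1{p^*}=1$. We abbreviate $\alpha=1/p$ and $\beta=1/p^*$. At the endpoints, $\rho^0$ may be read either as the identity or as the support projection of $\rho$. Matrix entries are taken in an orthonormal basis in which $\rho=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$.

The first lemma is the familiar fact that the Wigner-Yanase-Dyson information lies between zero and the second moment.

\begin{Lem}\label{trace}
For a selfadjoint matrix $H$,
\[
0\le \Tr(\rho^\alpha H\rho^\beta H)\le \Tr(\rho H^2).
\]
\end{Lem}
{\it Proof}:
The two traces are $\sum_{j,k}\lambda_j^\alpha\lambda_k^\beta|h_{jk}|^2\ge0$ and $\sum_{j,k}\lambda_j|h_{jk}|^2$. Pairing $(j,k)$ with $(k,j)$, the second minus the first is
\begin{equation}\label{sum}
\sum_{j<k}(\lambda_j^\alpha-\lambda_k^\alpha)(\lambda_j^\beta-\lambda_k^\beta)|h_{jk}|^2 .
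\end{equation}
Each term is nonnegative, since both powers are nondecreasing functions.
\hfill\qed

The second lemma says that the area of a parallelogram is its base times its height.

\begin{Lem}\label{square}
Let $Q$ be a symmetric bilinear form on a real vector space, with $Q(H)\equiv Q(H,H)\ge0$ for all $H$. Then
\[
Q(A)Q(B)-Q(A,B)^2=\min_{t\in\mathbb R}\,Q(A)\,Q(B-tA).
\]
\end{Lem}
{\it Proof}:
Put $a=Q(A)$, $b=Q(B)$ and $r=Q(A,B)$. Then $Q(B-tA)=b-2rt+at^2$, so that
\[
Q(A)\,Q(B-tA)=ab-r^2+(at-r)^2 .
\]
If $a>0$, the square vanishes at $t=r/a$. If $a=0$, then $b-2rt\ge0$ for all $t$, hence $r=0$ and the square vanishes identically.
\hfill\qed

\section{Generalized uncertainty relation}

For selfadjoint matrices $A$ and $B$, write $\widetilde A=A-\Tr(\rho A)I$ and $[A,B]=AB-BA$. The covariance and the variance are $\Cov_\rho(A,B)=\Tr(\rho\widetilde A\widetilde B)$ and $V_\rho(A)=\Cov_\rho(A,A)$.

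\begin{Prop}(Heisenberg, Robertson \cite{Rob})\label{heis}
For selfadjoint $A$ and $B$,
\[
V_\rho(A)V_\rho(B)\ge\frac14\left|\Tr(\rho[A,B])\right|^2 .
\]
\end{Prop}
{\it Proof}:
The covariance is the Hilbert-Schmidt inner product of $\widetilde A\rho^{1/2}$ and $\widetilde B\rho^{1/2}$, and $\Tr(\rho[A,B])=2i\im\Cov_\rho(A,B)$. Apply the Schwarz inequality.
\hfill\qed

\begin{Def}(\cite{YFK})
Put $I_p(\rho;A,B)=\Tr(\rho AB)-\Tr(\rho^\alpha A\rho^\beta B)$. For selfadjoint $A,B$ and $\varepsilon\ge0$, the generalized skew correlation is
\begin{align*}
\Corr_{p,\varepsilon}(\rho;A,B)={}&\varepsilon\Cov_\rho(A,B)\\
&+\tfrac12I_p(\rho;\widetilde A,\widetilde B)+\tfrac12I_p(\rho;\widetilde B,\widetilde A),
\end{align*}
and the generalized skew information is
\[
I_{p,\varepsilon}(\rho;A)=\Corr_{p,\varepsilon}(\rho;A,A)=\varepsilon V_\rho(A)+I_p(\rho;\widetilde A,\widetilde A).
\]
\end{Def}

We can now prove the main theorem.

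\begin{The}(\cite[Theorem III.4]{YFK})\label{main}
Let $\rho$ be a density matrix, $A$ and $B$ selfadjoint matrices, $p\in[1,+\infty]$ and $\varepsilon\ge0$. Then
\begin{multline}\label{ur}
I_{p,\varepsilon}(\rho;A)I_{p,\varepsilon}(\rho;B)-\left|\re\Corr_{p,\varepsilon}(\rho;A,B)\right|^2\\
\ge\frac{\varepsilon^2}{4}\left|\Tr(\rho[A,B])\right|^2 .
\end{multline}
\end{The}
{\it Proof}:
The form $Q=\re\Corr_{p,\varepsilon}(\rho;\cdot,\cdot)$ is real bilinear on the selfadjoint matrices, and it is symmetric because $\re\Cov_\rho$ is. Lemma \ref{trace}, applied to $\widetilde H$, gives $Q(H)=I_{p,\varepsilon}(\rho;H)\ge\varepsilon V_\rho(H)\ge0$. So by Lemma \ref{square} the left side of (\ref{ur}) equals
\begin{align}
\min_t Q(A)Q(B-tA)&\ge\varepsilon^2\min_t V_\rho(A)V_\rho(B-tA)\label{step}\\
&\ge\frac{\varepsilon^2}{4}\left|\Tr(\rho[A,B])\right|^2,\nonumber
\end{align}
where the last step is Proposition \ref{heis} together with $[A,B-tA]=[A,B]$.
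\hfill\qed

From now on $D_{p,\varepsilon}(A,B)$ denotes the left side of (\ref{ur}), and
\[
D(A,B)=V_\rho(A)V_\rho(B)-\left|\re\Cov_\rho(A,B)\right|^2
\]
denotes the left side of Schr\"odinger's relation. The comparison of these two quantities, which takes a separate calculation in \cite{YFK}, is already contained in the proof above.

\begin{Prop}(\cite[Proposition III.5]{YFK})
Under the assumptions of Theorem \ref{main},
\[
D_{p,\varepsilon}(A,B)\ge\varepsilon^2D(A,B).
\]
\end{Prop}
{\it Proof}:
By Lemma \ref{square} for the form $\re\Cov_\rho$, the right side of (\ref{step}) is $\varepsilon^2D(A,B)$.
\hfill\qed

\begin{Rem}
Only the sign of the skew information was used. The same proof applies to $\varepsilon\re\Cov_\rho+S$, where $S$ is any positive semidefinite real symmetric bilinear form on the selfadjoint matrices.
\end{Rem}

\section{Inequalities related to the uncertainty relation}

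S.~Luo and Z.~Zhang \cite{LZ2} conjectured the case $p=2$ of the next inequality, and that case was settled in \cite{LZ}. The general case is due independently to H.~Kosaki \cite{Ko} and to \cite{YFK}, where it is obtained by estimating a sum over four indices. The following argument is a two-observable version of those in \cite{And,GHP,ACH}, with Lemma \ref{square} in place of a determinant inequality.

\begin{Prop}(\cite{Ko}, \cite[Proposition IV.1]{YFK})
For a density matrix $\rho$, selfadjoint $A,B$ and $p\in[1,+\infty]$,
\[
D(A,B)\ge D_{p,0}(A,B).
\]
\end{Prop}
{\it Proof}:
Lemma \ref{trace} gives $V_\rho(H)\ge I_{p,0}(\rho;H)\ge0$ for selfadjoint $H$. Hence
\[
V_\rho(A)V_\rho(B-tA)\ge I_{p,0}(\rho;A)I_{p,0}(\rho;B-tA).
\]
Minimize both sides over $t$ and use Lemma \ref{square}.
\hfill\qed

We close with a supplement, on which nothing above depends. If the size of the sum (\ref{sum}) is used as well as its sign, the same reduction gives a better constant. The weighted Schwarz inequality below follows the method used for the mixed state relations of S.~Luo \cite{Luo} and K.~Yanagi \cite{Yan}. For $p=2$, the intermediate bound (\ref{prod}) can also be deduced from Luo's relation.

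\begin{Prop}\label{better}
Under the assumptions of Theorem \ref{main},
\[
D_{p,\varepsilon}(A,B)\ge\frac{\varepsilon(\varepsilon+8\alpha\beta)}{4}\left|\Tr(\rho[A,B])\right|^2 .
\]
\end{Prop}
{\it Proof}:
By Theorem \ref{main} we may assume $\alpha\beta>0$. Put $\gamma=\sqrt{\varepsilon(\varepsilon+8\alpha\beta)}$. For $x\ge y\ge0$, the Schwarz inequality for integrals gives
\begin{align*}
(x^\alpha-y^\alpha)(x^\beta-y^\beta)
&=\alpha\beta\int_y^xu^{\alpha-1}du\int_y^xu^{\beta-1}du\\
&\ge4\alpha\beta(\sqrt x-\sqrt y)^2 .
\end{align*}
With the arithmetic-geometric mean inequality, we get
\begin{align*}
&\varepsilon(x+y)+(x^\alpha-y^\alpha)(x^\beta-y^\beta)\\
&\quad\ge\frac\varepsilon2(\sqrt x+\sqrt y)^2+\Big(\frac\varepsilon2+4\alpha\beta\Big)(\sqrt x-\sqrt y)^2\\
&\quad\ge\gamma|x-y| .
\end{align*}
A selfadjoint $H$ has the same off-diagonal entries as $\widetilde H$, so $V_\rho(H)\ge\sum_{j<k}(\lambda_j+\lambda_k)|h_{jk}|^2$. Together with (\ref{sum}), this yields
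\[
I_{p,\varepsilon}(\rho;H)\ge\gamma\sum_{j<k}|\lambda_j-\lambda_k|\,|h_{jk}|^2 .
\]
For selfadjoint $C$ we also have
\[
\Tr(\rho[A,C])=2i\sum_{j<k}(\lambda_j-\lambda_k)\im(a_{jk}\overline{c_{jk}}).
\]
The Schwarz inequality with weights $|\lambda_j-\lambda_k|$ therefore gives
\begin{equation}\label{prod}
I_{p,\varepsilon}(\rho;A)I_{p,\varepsilon}(\rho;C)\ge\frac{\gamma^2}{4}\left|\Tr(\rho[A,C])\right|^2 .
\end{equation}
Take $C=B-tA$ and apply Lemma \ref{square}.
\hfill\qed

\begin{Rem}
For $p=2$ and each $\varepsilon>0$, the constant $\varepsilon(\varepsilon+2)/4$ in Proposition \ref{better} is the largest one valid for all $\rho$, $A$ and $B$. To see this, we vary the state in the counter-example of \cite{YFK}. Choose $x,y>0$ with $x+y=1$ and $2\sqrt{xy}=1/(1+\varepsilon)$, and let
\[
\rho=\begin{pmatrix}x&0\\0&y\end{pmatrix},\quad
A=\begin{pmatrix}0&i\\-i&0\end{pmatrix},\quad
B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
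\]
Then $\re\Corr_{2,\varepsilon}(\rho;A,B)=0$, and
\begin{gather*}
I_{2,\varepsilon}(\rho;A)=I_{2,\varepsilon}(\rho;B)=\varepsilon+1-2\sqrt{xy}=\frac{\varepsilon(\varepsilon+2)}{1+\varepsilon},\\
\frac14\left|\Tr(\rho[A,B])\right|^2=(x-y)^2=\frac{\varepsilon(\varepsilon+2)}{(1+\varepsilon)^2}.
\end{gather*}
Thus the two sides in Proposition \ref{better} are equal and positive. We make no claim of optimality for $p\ne2$.
\end{Rem}

\end{document}
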